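\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\te}{\tilde{\eta}}
\newcommand{\nT}[1]{\|#1\|_T}

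\begin{document}

\title{A Short Convergence Proof for Decentralized Federated Learning with Catalyst Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DFedCata is a Decentralized Federated Learning algorithm that combines proximal local steps with Nesterov extrapolation. Its main theorem, due to Li et al., bounds the optimization error on non-convex objectives independently of the communication topology. However, the original proof treats the clients as identical after every aggregation, and we show that the theorem is false as stated. We therefore prove a corrected theorem, by a simpler argument. All errors are measured in one mean-square norm over rounds and clients, so that the proof reduces to one convolution lemma and four short estimates. Under the hypotheses that the original proof uses implicitly, we recover the original inequality on its whole learning rate range, with no constant enlarged. Beyond that case, we allow arbitrary initial models and obtain the original rate, with an explicit topology factor, for every mixing matrix whose eigenvalues exceed $-1/(1+2\beta)$, where $\beta$ is the extrapolation parameter. Furthermore, this threshold is sharp: with any eigenvalue below it, DFedCata diverges on a convex quadratic problem.
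\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{ecentralized} Federated Learning (DFL) trains a shared model without a server. Each client takes several stochastic gradient steps on its own data and then averages with its neighbors \cite{lian,sun}. Li et al.\ \cite{li} brought the Catalyst scheme \cite{lin} to this setting. In their algorithm, DFedCata, a client begins each round at a Nesterov extrapolation of its last two models, and a quadratic penalty keeps it near that point. Their main result \cite[Theorem~1]{li} is an explicit optimization error bound, which gives an $\mathcal{O}(1/\sqrt{T})$ rate after $T$ rounds.

The proof in \cite{li} uses eight lemmas, a pair of coupled estimates for drift and gradients, and a sign condition on a quartic polynomial in the learning rate. It also has a gap. The drift estimate replaces each client's model by the network average, which removes the topology from the bound. This raises a question: how much of the theorem is true, and how simply can it be proved?

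In this paper, we show that the statement cannot be proved as printed, since it already fails for two clients with exact gradients. We then give a short proof of a corrected statement. The idea is to average over all rounds and clients \emph{before} estimating anything. In the resulting norm, local training and gossip are bounded linear maps applied to the gradients, and the triangle inequality takes the place of the drift recursions.

Our contributions are the following three.
\begin{itemize}
\item We prove an optimization error bound for DFedCata from one lemma and four estimates (Theorem~\ref{thm:main}). The proof is self-contained and uses no result of \cite{li}.
\item We recover the inequality of \cite[Theorem~1]{li}, with its constants and its full learning rate range, under the hypotheses implicit in its proof. We also obtain its rate, up to a topology factor, whenever the eigenvalues of the mixing matrix exceed $-1/(1+2\beta)$ (Corollary~\ref{cor:main}).
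\item We show that none of those implicit hypotheses can simply be dropped, and that the eigenvalue threshold cannot be lowered (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related Work}

We review three lines of work and indicate what we take from each.

\textbf{Decentralized Federated Learning.}
Lian et al.\ \cite{lian} analyze decentralized SGD on non-convex objectives, Koloskova et al.\ \cite{koloskova} allow local steps and changing graphs, and Sun et al.\ \cite{sun} add local momentum. All of these bounds depend on the connectivity of the network. The dependence reflects the steady-state bias of decentralized gradient descent \cite{yuan}, on which our first counterexample is based. Our last counterexample uses the bias of local SGD on a piecewise quadratic function, an idea from \cite{woodworth,glasgow}.

\textbf{Acceleration Techniques.}
Apart from \cite{li}, the closest work is FedACG by Kim et al.\ \cite{kim}. With full participation, it is the DFedCata iteration with exact averaging. Their analysis covers client sampling and has a better dependence of the noise term on $K$. It does not cover gossip, and in our notation it requires $\eta\le(1-\beta)^2/(64KL(1+B^2))$. Cagnasso et al.\ \cite{cagnasso} use a Lyapunov function to analyze gossip with a different outer momentum and a common objective. Tang et al.\ \cite{tang} study D$^2$ by diagonalizing the mixing matrix and solving a second-order recurrence, as we do in Lemma~\ref{lem:mix}. Their eigenvalue threshold $-1/3$ is the limit of ours as $\beta\to1$. The value $-1/(1+2\beta)$ itself is the known stability limit of Nesterov's iteration on a quadratic \cite{cohen}.

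\textbf{Proof Techniques.}
The auxiliary sequence $\bz^t$ is standard for momentum methods \cite{ghadimi,yu}. The identities in Section~\ref{sec:alg} and the use of convexity to contract the momentum appear in \cite{li}, and we rederive them. Treating the noise in the momentum separately from its mean follows Liu et al.\ \cite{liu}. Bounding norms of whole trajectories by one another is the small-gain method, which Nedi\'c et al.\ \cite{nedic} applied to decentralized optimization. Minkowski's inequality is used for root-mean-square errors of decentralized gradient descent in \cite{michelusi}. Our contribution is to combine these tools into a short proof that loses nothing in the constants. We know of no other proof or correction of \cite[Theorem~1]{li}.

\section{Methodology}

This section fixes the notation and rewrites the algorithm in the form used by the proof.

\subsection{Notations and Problem Setup}

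There are $m\ge2$ clients, $T$ rounds and $K$ local steps per round. The goal is to minimize $f=\frac1m\sum_{i=1}^m f_i$ over $\mathbb{R}^d$, where $f^*=\inf f>-\infty$. A bar denotes the average over clients, and $\E_t$ is the expectation conditional on the history at the start of round $t$. We write $\bP=\frac1m\one\one^\top$ for exact averaging.

For a family of random vectors $\bw=(\bw_i^t)$, define
\begin{equation*}
\nT{\bw}^2=\frac1{mT}\sum_{t=0}^{T-1}\sum_{i=1}^m\E\|\bw_i^t\|^2 .
\end{equation*}
A sequence without a client index is regarded as equal on all clients. This is a Hilbert space norm. The maps $\bw\mapsto\bar\bw$ and $\bw\mapsto\E_t\bw:=(\E_t\bw_i^t)$ are orthogonal projections for it.

\subsection{DFedCata Algorithm}\label{sec:alg}

Fix $\beta\in(0,1)$ and $\eta,\lambda>0$. With a mixing matrix $\bW=[w_{i,j}]$, round $t$ on client $i$ is
\begin{align*}
\bx_{i,0}^t&=\by_i^t:=\bx_i^t+\beta(\bx_i^t-\bx_i^{t-1}),\\
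\bx_{i,k+1}^t&=\bx_{i,k}^t-\eta\big(\bg_{i,k}^t+\lambda(\bx_{i,k}^t-\by_i^t)\big),\quad 0\le k<K,\\
\bx_i^{t+1}&=\textstyle\sum_j w_{i,j}\bx_{j,K}^t,
\end{align*}
where $\bg_{i,k}^t$ is a stochastic gradient of $f_i$ at $\bx_{i,k}^t$. The initial models $\bx_i^0$ are square integrable. Throughout, we adopt two conventions from the proof in \cite{li}, namely $\eta\lambda\le1$ and $\bx_i^{-1}=0$. Put
\begin{equation*}
\epsilon=1-\beta,\quad \gamma=1-(1-\eta\lambda)^K,\quad a=\frac{\gamma}{\lambda}\le K\eta,\quad \te=\frac{a}{\epsilon}.
\end{equation*}

\textbf{Local updates.} Induction on $k$ gives
\begin{equation}\label{eq:local}
\bx_{i,k}^t=\by_i^t-\sum_{j<k}\eta(1-\eta\lambda)^{k-1-j}\bg_{i,j}^t .
\end{equation}
The weights are nonnegative and sum to at most $a$, with equality for $k=K$. Thus $\bx_{i,K}^t=\by_i^t-a\bu_i^t$, where $\bu_i^t$ is a fixed convex combination of $\bg_{i,0}^t,\dots,\bg_{i,K-1}^t$.

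\textbf{Client aggregation.} Mixing preserves averages, so $\bar\bx^{t+1}=\bar\by^t-a\bar\bu^t$. Define
\begin{equation*}
\bv^t=\frac{\bar\bx^{t-1}-\bar\bx^t}{\te},\qquad
\bz^t=\bar\bx^t+\frac{\beta}{\epsilon}(\bar\bx^t-\bar\bx^{t-1}).
\end{equation*}
Substitution gives
\begin{equation}\label{eq:mean}
\begin{gathered}
\bv^{t+1}=\beta\bv^t+\epsilon\bar\bu^t,\qquad \bz^{t+1}=\bz^t-\te\bar\bu^t,\\
\bar\by^t-\bz^t=\beta^2\te\,\bv^t/\epsilon .
\end{gathered}
\end{equation}

\section{Theoretical Analysis}

We list the assumptions, which are those of \cite{li}, and then state the original claim and our results.

\subsection{Definition and Assumptions}

\begin{definition}[Mixing matrix]
The matrix $\bW\in[0,1]^{m\times m}$ is symmetric, satisfies $\bW\one=\one$, and has all its eigenvalues on $\one^\perp$ in $(-1,1)$. Among these eigenvalues, $\omega_{\min}$ is the smallest and $\psi$ is the largest modulus.
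\end{definition}

\begin{assumption}[$L$-Smoothness]\label{as:1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:2}
The clients sample independently. Conditionally on all earlier steps, $\bg_{i,k}^t$ has mean $\nabla f_i(\bx_{i,k}^t)$ and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded Heterogeneity]\label{as:3}
There are $G\ge0$ and $B\ge1$ such that $\frac1m\sum_i\|\nabla f_i(\bx)\|^2\le G^2+B^2\|\nabla f(\bx)\|^2$ for all $\bx$.
\end{assumption}

The optimization error and the initial quantities are
\begin{gather*}
R^2=\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bz^t)\|^2,\qquad D=\E f(\bz^0)-f^*,\\
\widetilde D=\E\|\bar\bx^0\|^2,\qquad \Omega=\frac1m\sum_{i=1}^m\E\|\bx_i^0-\bar\bx^0\|^2 .
\end{gather*}

\subsection{Optimization Analysis}

\textbf{The Original Statement.} Theorem~1 of \cite{li} assumes
\begin{equation}\label{eq:oldstep}
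K\eta L<\min\Big\{\frac{\epsilon^{3/2}}{2\sqrt{2L}},\ \epsilon^2,\ \frac{\sqrt\epsilon}{2\sqrt{1+B^2}}\Big\}.
\end{equation}
It asserts that, for every $\bW$,
\begin{equation}\label{eq:old}
\begin{aligned}
R^2\le{}&\frac{2D}{T\te\kappa_0}+\frac{4\te^2L^2\epsilon}{\mu_0\kappa_0}G^2
+\frac{2\te}{\kappa_0}\Big(\frac{L^2m\epsilon}{\mu_0}+L\Big)\frac{\sigma^2}{m}\\
&+\frac{2}{T\kappa_0}\Big(\frac{L^2\beta}{\epsilon\mu_0}+\frac{L^2\beta^2}{\epsilon^3}+\frac{4L^3\beta^2\te^2}{\epsilon^2\mu_0}\Big)\widetilde D .
\end{aligned}
\end{equation}
Here $\mu_0=1-4L^2\te^2\epsilon\ge\frac{B^2}{1+B^2}$, and $\kappa_0>\frac12$ is a constant, which the proof takes to be $1-2B^2L^2\te^2\epsilon/\mu_0$. For $\eta$ of order $\epsilon/\sqrt{KT}$, the theorem concludes that
\begin{equation}\label{eq:oldrate}
\begin{aligned}
R^2=\mathcal{O}\Big(&\frac{D}{\sqrt{KT}}+\frac{\sqrt K(L^2\epsilon+Lm)}{\sqrt T}\sigma^2\\
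&+\frac{KL^2\epsilon}{T}G^2+\frac{L^2\beta^2}{T\epsilon^3}\widetilde D\Big).
\end{aligned}
\end{equation}

\textbf{Primary Challenges.} Two steps of the original proof need hypotheses that the statement omits. First, the estimate of the drift $\mathbf{c}_k^t$ in \cite{li} replaces $\bx_{i,0}^t-\bar\bx^t$ by $\beta(\bar\bx^t-\bar\bx^{t-1})$. This is valid when $\bW=\bP$ and $\Omega=0$, but in general it discards the disagreement $\by_i^t-\bar\by^t$. Second, a factor $\te^3$ in the noise term is replaced by $\te^2$, which requires $\te\le1$.

We keep the disagreement and control it with the constants
\begin{gather*}
\Lambda=\frac{3}{\min\{1-\psi,\ (1-\sqrt{\beta\psi})^2,\ 1+(1+2\beta)\omega_{\min}\}},\\
C=1+\psi\Lambda .
\end{gather*}
Note that $C=1$ when $\bW=\bP$. The next two results are proved in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, let $\omega_{\min}>-1/(1+2\beta)$, and let
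\begin{equation}\label{eq:step}
K\eta L<\min\Big\{\epsilon^2,\ \frac{\epsilon}{2C},\ \frac{\sqrt\epsilon}{2C\sqrt{1+B^2}}\Big\}.
\end{equation}
Put $\mu=1-4C^2L^2\te^2\epsilon$ and $\kappa=1-2B^2C^2L^2\te^2\epsilon/\mu$. Then $\mu>\frac{B^2}{1+B^2}$, $\kappa>\frac12$, and for every $T\ge1$,
\begin{equation}\label{eq:new}
\begin{aligned}
\kappa R^2\le{}&\frac{2D}{T\te}+\frac{2L\te\sigma^2}{m}+\frac{2C^2L^2\te^2\epsilon}{\mu}(\sigma^2+G^2)\\
&+\frac{L^2\beta^2}{T\epsilon^3}\widetilde D+\frac{4L^2\Lambda^2}{T\epsilon\mu}\Omega .
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold.
\begin{enumerate}
\item[(i)] If $\bW=\bP$, $\Omega=0$ and $\te\le1$, then \eqref{eq:old} holds, with the above values of $\mu_0$ and $\kappa_0$, for every $\eta$ satisfying \eqref{eq:oldstep}.
\item[(ii)] Let $\omega_{\min}>-1/(1+2\beta)$ and $\eta=c\epsilon/\sqrt{KT}$ with $c>0$ fixed. Once $T$ is large enough that \eqref{eq:step} holds and $K\eta\lambda\le1$,
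\begin{align*}
R^2=\mathcal{O}\Big(&\frac{D}{\sqrt{KT}}+\frac{\sqrt K L\sigma^2}{m\sqrt T}+\frac{L^2\beta^2}{T\epsilon^3}\widetilde D\\
&+\frac{C^2KL^2\epsilon}{T}(\sigma^2+G^2)+\frac{L^2\Lambda^2}{T\epsilon}\Omega\Big),
\end{align*}
where the implied constant depends only on $c$. In particular, if $\Omega=0$ and $T\ge K$, then \eqref{eq:oldrate} holds up to the factor $C^2$.
\end{enumerate}
\end{corollary}

\begin{remark}
The topology enters the rate only through terms of order $1/T$. Hence the conclusion of \cite{li} that convergence does not depend on the spectral gap is correct for the leading $1/\sqrt T$ terms, provided $\omega_{\min}>-1/(1+2\beta)$. Moreover, the leading noise term decreases with $m$, and the first restriction in \eqref{eq:oldstep} is never used.
\end{remark}

\section{Discussion}

\subsection{Why the original statement must be corrected}

The following examples are verified in Appendix~\ref{app:counter}.

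\begin{proposition}\label{prop:counter}
Fix $\beta\in(0,1)$. Each of the following occurs for convex $f_i:\mathbb{R}\to\mathbb{R}$ under Assumptions~\ref{as:1}--\ref{as:3} and condition \eqref{eq:oldstep}, whatever the value of $\kappa_0>\frac12$.
\begin{enumerate}
\item[(a)] If $m=2$, $\bW\succeq0$ and $\psi/(1-\psi)\ge12/\sqrt\epsilon$, there is a problem with $\sigma=\Omega=0$ on which \eqref{eq:old} fails for every $\eta$ once $T$ is large.
\item[(b)] For every $\bW$ with $\omega_{\min}<-1/(1+2\beta)$, there is a quadratic problem with $\sigma=G=\Omega=0$ on which $R\to\infty$ as $T\to\infty$. This happens for every small fixed $\eta$, and also for $\eta=c\epsilon/\sqrt{KT}$.
\item[(c)] With $\bW=\bP$ and $\te\le1$, \eqref{eq:old} can fail if $\Omega>0$.
\item[(d)] With $\bW=\bP$ and $\Omega=0$, \eqref{eq:old} can fail if $\te>1$.
\end{enumerate}
\end{proposition}

Parts (a), (c) and (d) correspond to the three hypotheses of Corollary~\ref{cor:main}(i). For instance, (a) applies to $\beta=0.5$ and $\psi=0.95$. Its limiting error is $\eta^2\psi^2/(4(1-\psi)^2)$, so for fixed $\beta$ the factor $C^2$ in \eqref{eq:new} has the right order as $\psi\to1$.

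\subsection{The choice of $\beta$ and the topology}

By part (b), a large $\beta$ can cause a divergence that small learning rates do not prevent. A ring with weights $1/3$ has $\omega_{\min}\ge-1/3$, so Theorem~\ref{thm:main} covers it for every $\beta$. A two-dimensional torus with even side lengths and weights $1/5$ has $\omega_{\min}=-3/5$, so part (b) applies as soon as $\beta>1/3$. Replacing $\bW$ by $(\bI+\bW)/2$ always restores the eigenvalue condition.

\section{Conclusion}

We gave a short proof of the optimization error bound for DFedCata by measuring all errors in one norm. The original statement is false for general mixing matrices. Our theorem implies it under the hypotheses its proof uses, and extends its rate to all mixing matrices above a sharp eigenvalue threshold. We have not treated the boundary case $\omega_{\min}=-1/(1+2\beta)$ or optimized the dependence of $C$ on $\beta$. We make no claim about the separate generalization bound \cite[Theorem~2]{li}.

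\onecolumn
\appendices

\noindent Appendix~\ref{app:opt} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Appendix~\ref{app:counter} verifies the counterexamples, which that proof does not use.

\section{Proofs for the Optimization Error}\label{app:opt}

All norms below are finite, by induction over the steps and Assumptions~\ref{as:1} and~\ref{as:2}.

\subsection{Important Lemma}

The topology is used only in the following lemma. Under the hypotheses of Corollary~\ref{cor:main}(i) its left side is zero, so the original inequality \eqref{eq:old} needs no lemma at all.

\begin{lemma}[Bounded disagreement]\label{lem:mix}
If $\omega_{\min}>-1/(1+2\beta)$, then $\nT{\by-\bar\by}\le\Lambda\big(a\psi\nT{\bu}+\sqrt{\Omega/T}\big)$.
\end{lemma}

\begin{proof}
Let $\bb\perp\one$ be a unit eigenvector of $\bW$ with eigenvalue $\omega$. Write $\bx_\bb^t=\sum_ib_i\bx_i^t$, and define $\by_\bb^t$ and $\bu_\bb^t$ in the same way. Let $X,Y,U$ be the generating series of these sequences over $t\ge0$, in a formal variable $\zeta$. With $p(\zeta)=1+\beta-\beta\zeta$, the algorithm reads $Y=pX$ and $X=\bx_\bb^0+\omega\zeta(Y-aU)$. Hence
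\begin{equation}\label{eq:q}
Y=q\cdot(\bx_\bb^0-a\omega\zeta U),\qquad q=\sum_{t\ge0}q_t(\omega)\zeta^t:=\frac{p(\zeta)}{1-\omega\zeta p(\zeta)} .
\end{equation}
Let $|\cdot|_1$ be the sum of the absolute values of the coefficients. It is submultiplicative, and $|p|_1=1+2\beta\le3$. We claim that $|q|_1\le\Lambda$.

If $\omega<0$, the geometric series gives $|q|_1\le3/(1+(1+2\beta)\omega)\le\Lambda$. If $\omega\ge0$, factor $1-\omega\zeta p=(1-r_1\zeta)(1-r_2\zeta)$. Then
\[
r_1+r_2=\omega(1+\beta)\ge0,\qquad r_1r_2=\beta\omega\in[0,1),\qquad(1-r_1)(1-r_2)=1-\omega>0 .
\]
So $r_1,r_2$ either both lie in $[0,1)$ or are conjugate with modulus $\sqrt{\beta\omega}$. Accordingly, $(1-|r_1|)(1-|r_2|)$ equals $1-\omega$ or $(1-\sqrt{\beta\omega})^2$. In both cases $|q|_1\le3/((1-|r_1|)(1-|r_2|))\le\Lambda$.

Multiplication by $\zeta$ delays a sequence, which does not increase the sum of squared norms of its first $T$ terms. So \eqref{eq:q} and the triangle inequality give
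\[
\sum_{t<T}\|\by_\bb^t\|^2\le\Lambda^2\Big(\|\bx_\bb^0\|^2+a^2\psi^2\sum_{t<T}\|\bu_\bb^t\|^2\Big).
\]
Sum over an orthonormal eigenbasis of $\one^\perp$, take expectations and divide by $mT$. This yields $\nT{\by-\bar\by}^2\le\Lambda^2(\Omega/T+a^2\psi^2\nT{\bu}^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\theta=L\te/\epsilon$ and $\delta=CLa$, so that $\mu=1-4\delta^2/\epsilon$ and $\kappa=1-2B^2\delta^2/(\epsilon\mu)$. Since $a\le K\eta$, condition \eqref{eq:step} gives
\[
\theta<1,\qquad \delta<\epsilon/2,\qquad 4\delta^2/\epsilon<1/(1+B^2).
\]
The second inequality gives $\mu>\beta$. The third gives $\mu>B^2/(1+B^2)$, and then $\kappa>1/2$.

For fixed $k$, write $\bx_k=(\bx_{i,k}^t)$ and $\bg_k=(\bg_{i,k}^t)$. For a family $\bw$, write $\nabla\mathbf{f}(\bw)=(\nabla f_i(\bw_i^t))$. Set
\[
\bh^t=\E_t\bar\bu^t,\qquad H=\nT{\bh},\qquad N=\nT{\bar\bu-\bh},\qquad \Delta=L\max_{k<K}\nT{\bx_k-\bz}.
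\]

\textbf{(a) Descent.} By smoothness and \eqref{eq:mean},
\[
\E f(\bz^{t+1})\le\E f(\bz^t)-\te\,\E\langle\nabla f(\bz^t),\bh^t\rangle+\frac{L\te^2}{2}\E\|\bar\bu^t\|^2 .
\]
Sum over $t<T$, multiply by $2/(T\te)$ and expand the inner product by polarization:
\[
R^2+H^2-\nT{\bh-\nabla f(\bz)}^2\le\frac{2D}{T\te}+L\te(H^2+N^2).
\]
The family $\bh-\nabla f(\bz)$ is obtained from a convex combination of the families $\nabla\mathbf{f}(\bx_k)-\nabla\mathbf{f}(\bz)$ by averaging over clients and applying $\E_t$. Its norm is therefore at most $\Delta$. Since $L\te\le\epsilon$, we get
\begin{equation}\label{eq:A}
R^2+\beta H^2\le\frac{2D}{T\te}+L\te N^2+\Delta^2 .
\end{equation}

\textbf{(b) Drift.} Let $\Gamma=\max_{k<K}\nT{\bg_k}$ and $Q=(\sigma^2+G^2+B^2R^2)^{1/2}$. Decompose
\[
\bg_k=\big[\nabla\mathbf{f}(\bx_k)-\nabla\mathbf{f}(\bz)\big]+\big[\bg_k-\nabla\mathbf{f}(\bx_k)\big]+\nabla\mathbf{f}(\bz).
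\]
The last two terms are orthogonal, so the three assumptions give $\Gamma\le\Delta+Q$.

Next, decompose $\bx_k-\bz=(\bar\by-\bz)+(\by-\bar\by)+(\bx_k-\by)$. The first term is given by \eqref{eq:mean}. The second is bounded by Lemma~\ref{lem:mix}, with $\nT{\bu}\le\Gamma$. The third has norm at most $a\Gamma$ by \eqref{eq:local}. Together with $\Gamma\le\Delta+Q$, this gives
\[
\Delta\le\beta^2\theta\nT{\bv}+\delta\Delta+\delta Q+L\Lambda\sqrt{\Omega/T}.
\]
Apply the Cauchy--Schwarz inequality $(\sum_js_j)^2\le\sum_js_j^2/w_j$ with the weights $w=(\beta,\frac\epsilon4,\frac\epsilon2,\frac\epsilon4)$, which sum to one. Moving the $\Delta^2$ term to the left gives $\mu\Delta^2\le\beta^3\theta^2\nT{\bv}^2+(2\delta^2Q^2+4L^2\Lambda^2\Omega/T)/\epsilon$. As $\mu>\beta$,
\begin{equation}\label{eq:B}
\Delta^2\le\beta^2\theta^2\nT{\bv}^2+\frac{2\delta^2}{\epsilon\mu}(\sigma^2+G^2)+(1-\kappa)R^2+\frac{4L^2\Lambda^2}{T\epsilon\mu}\Omega .
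\end{equation}

\textbf{(c) Momentum.} By \eqref{eq:mean}, orthogonality and convexity,
\[
\E\|\bv^{t+1}\|^2=\E\|\beta\bv^t+\epsilon\bh^t\|^2+\epsilon^2\E\|\bar\bu^t-\bh^t\|^2
\le\beta\E\|\bv^t\|^2+\epsilon\E\|\bh^t\|^2+\epsilon^2\E\|\bar\bu^t-\bh^t\|^2 .
\]
Sum over $t<T$ and use $\E\|\bv^0\|^2=\widetilde D/\te^2$ to get $\nT{\bv}^2\le H^2+\epsilon N^2+\widetilde D/(T\epsilon\te^2)$. Since $\beta,\theta\le1$ and $\theta\epsilon=L\te$,
\begin{equation}\label{eq:C}
\beta^2\theta^2\nT{\bv}^2\le\beta H^2+\beta L\te N^2+\frac{L^2\beta^2}{T\epsilon^3}\widetilde D .
\end{equation}

\textbf{(d) Variance.} Let $\Sigma=\max_{k<K}\nT{\bg_k-\E_t\bg_k}$. Among families known at the start of each round, $\E_t\bg_k$ is the closest to $\bg_k$. Hence
\[
\nT{\bg_k-\E_t\bg_k}^2\le\nT{\bg_k-\nabla\mathbf{f}(\E_t\bx_k)}^2\le\sigma^2+L^2\nT{\bx_k-\E_t\bx_k}^2\le\sigma^2+L^2a^2\Sigma^2 .
\]
The second inequality uses Assumptions~\ref{as:1} and~\ref{as:2}, and the third uses \eqref{eq:local} and $\E_t\by=\by$. Since $L^2a^2\le\delta^2\le\epsilon/2$, we get $(1+\beta)\Sigma^2\le2\sigma^2$. Conditionally on the start of round $t$, the vectors $\bu_1^t,\dots,\bu_m^t$ are independent. Thus $N^2=\nT{\bu-\E_t\bu}^2/m\le\Sigma^2/m$, and
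\begin{equation}\label{eq:D}
(1+\beta)L\te N^2\le\frac{2L\te\sigma^2}{m}.
\end{equation}

Now add \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:C} and \eqref{eq:D}. The terms in $\Delta$, $\bv$, $H$ and $N$ cancel. Since $\delta^2/\epsilon=C^2L^2\te^2\epsilon$, what remains is \eqref{eq:new}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

(i) Here $\omega_{\min}=\psi=0$ and $C=1$, so $\mu=\mu_0$ and $\kappa=\kappa_0$. As $B\ge1$, the last two restrictions in \eqref{eq:oldstep} give $(K\eta L)^3<\epsilon^2\cdot\epsilon/8$. Thus $K\eta L<\epsilon/2$, and \eqref{eq:step} holds. Divide \eqref{eq:new} by $\kappa$ and use $\Omega=0$ and $\te^2\sigma^2\le\te\sigma^2$. Each remaining term is at most the corresponding term of \eqref{eq:old}.

(ii) We have $(1-\eta\lambda)^K\le1/(1+K\eta\lambda)$ and $K\eta\lambda\le1$, so $K\eta/2\le a\le K\eta$. Hence $\frac c2\sqrt{K/T}\le\te\le c\sqrt{K/T}$. Insert this into \eqref{eq:new} and use $\mu,\kappa>1/2$. \qed

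\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $d=1$, and $\bx^t,\by^t\in\mathbb{R}^m$ list the models of all clients. Recall that \eqref{eq:oldstep} gives $\mu_0>1/2$. In parts (a)--(c) we take $K=1$ and exact gradients, so $a=\eta$ and $\lambda$ plays no role.

\textbf{(a) Small spectral gap.} Take $f_1(x)=x^2/2+x$, $f_2(x)=-x$ and $\bx^0=0$. Then $f(x)=x^2/4$, and the assumptions hold with $L=1$, $G^2=2$ and $B^2=8$. Let $\bS=\operatorname{diag}(1-\eta,1)$ and $\bc=(1,-1)^\top$, so that $\bW\bc=\psi\bc$. The iteration is $\bx^{t+1}=\bW(\bS\by^t-\eta\bc)$. It has the fixed point $\bx^*=s(\one-\bc)$, where $s=\eta\psi/(1-\psi)$.

The matrix $\bW\bS$ is similar to $\bS^{1/2}\bW\bS^{1/2}$, so its eigenvalues lie in $(0,1]$. If $\bW\bS\bw=\bw$, then $\|\bS\bw\|\ge\|\bw\|$, which forces $w_1=0$. Then $\bW\bw=\bw$, and so $\bw=0$. Every eigenvalue $\alpha$ therefore lies in $(0,1)$.

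The coordinate of $\bx^t-\bx^*$ along the eigenvector for $\alpha$ satisfies $\xi^{t+1}=\alpha((1+\beta)\xi^t-\beta\xi^{t-1})$. Its characteristic roots are the numbers $r_1,r_2$ in the proof of Lemma~\ref{lem:mix} for $\omega=\alpha$, which have modulus less than one. Hence $\bx^t\to\bx^*$ and $\bz^t\to s$, and as $T\to\infty$,
\[
R^2\to\frac{\eta^2\psi^2}{4(1-\psi)^2}\ge\frac{36\eta^2}{\epsilon}.
\]
On the other hand, the right side of \eqref{eq:old} is at most $32\eta^2/\epsilon+\mathcal{O}(1/T)$.

\textbf{(b) An eigenvalue below the threshold.} Write $\omega=\omega_{\min}$, and let $\bW\bb=\omega\bb$ with $\max_i|b_i|=1$. Take $f_i(x)=(1+b_i)x^2/4$ and $\bx^0=\one$. Since $\bb\perp\one$, we have $f(x)=x^2/4$, and the assumptions hold with $L=1$, $G=0$ and $B=2$. The iteration is $\bx^{t+1}=\bA\by^t$, where $\bA=\bW\bS$ and $\bS=\bI-\frac\eta2\operatorname{diag}(1+b_i)$.

The matrix $\bA$ is self-adjoint for $\langle\bw,\bw'\rangle_\bS=\bw^\top\bS\bw'$, with eigenvalues $\alpha_j\in[-1,1]$. Let $\pi_j$ be the squared coordinates of $\one$ in an eigenbasis that is orthonormal for this inner product. Then $\sum_j\pi_j\le m$. As in \eqref{eq:q}, we have $\by^t=q_t(\bA)\one$, so
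\begin{equation}\label{eq:spec}
m\bar\bx^{t+1}=\langle\one,\by^t\rangle_\bS=\sum_j\pi_j\,q_t(\alpha_j).
\end{equation}

Fix $\omega'$ with $\omega<\omega'<-1/(1+2\beta)$. Below, $c_1,c_2,c_3$ are positive constants independent of $t$ and $\eta$. From $\bA\one-(1-\frac\eta2)\one=-\frac{\eta\omega}{2}\bb$ we obtain
\[
\sum_j\pi_j\Big(\alpha_j-1+\frac\eta2\Big)^2(\omega'-\alpha_j)=\frac{\eta^2\omega^2}{4}\langle\bb,(\omega'\bI-\bA)\bb\rangle_\bS .
\]
The left side is at most $4\sum_{\alpha_j<\omega'}\pi_j$. The inner product on the right tends to $(\omega'-\omega)\|\bb\|^2>0$ as $\eta\to0$. So $\sum_{\alpha_j<\omega'}\pi_j\ge c_1\eta^2$ for all small $\eta$.

For $\alpha\in[0,1]$, the roots $r_1,r_2$ have modulus at most one, so $|q_t(\alpha)|\le3(t+1)$. For $\alpha<0$,
\[
\sum_t(-1)^tq_t(\alpha)\zeta^t=\frac{1+\beta+\beta\zeta}{1-|\alpha|\zeta(1+\beta+\beta\zeta)},
\]
whose coefficients are positive and nondecreasing in $|\alpha|$. At $\alpha=\omega'$ they satisfy $s_{t+1}=|\omega'|((1+\beta)s_t+\beta s_{t-1})$ for $t\ge1$. By induction $s_t\ge c_2r^t$, where $r$ is the positive root of $r^2=|\omega'|((1+\beta)r+\beta)$. We have $r>1$ because $|\omega'|(1+2\beta)>1$.

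Now \eqref{eq:spec} gives $(-1)^t\bar\bx^{t+1}\ge c_3\eta^2r^t-3(t+1)$. Therefore, for $t\ge1$,
\[
(-1)^t\epsilon\,\bz^{t+1}=(-1)^t\bar\bx^{t+1}+\beta(-1)^{t-1}\bar\bx^t\ge c_3\eta^2r^t-6(t+1).
\]
It follows that $R^2\ge|\bz^{T-1}|^2/(4T)\to\infty$, both for small fixed $\eta$ and for $\eta=c\epsilon/\sqrt T$.

\textbf{(c) Different initial models.} Let every $f_i$ equal the function $f$ with $f(0)=0$ and $f'(x)=L\max\{x,x/2\}$. It is minimized at $0$, and the assumptions hold with $G=0$ and $B=1$. Take $m=T=2$, $\bx^0=(1,-1)^\top$ and any small $\eta$. Then $D=\widetilde D=\sigma=0$, so the right side of \eqref{eq:old} is zero. But $\bz^1=-\te L(1+\beta)/4\ne0$, so $R>0$.

\textbf{(d) Large effective learning rate.} Use the same $f$, with $K=T=2$ and $\bx^0=0$. Add an independent uniform random sign to each gradient, so that $\sigma=1$. Then $\bx_{i,1}^0=\pm\eta$ with equal probability, $\E\bg_{i,0}^0=0$ and $\E\bg_{i,1}^0=L\eta/4$. By \eqref{eq:local}, $\E\bz^1=-L\eta^2/(4\epsilon)$. Since $|f'(x)|\ge L|x|/2$, Jensen's inequality gives
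\[
R^2\ge\frac{(L\eta)^4}{128\epsilon^2}.
\]
The right side of \eqref{eq:old} is at most $(8L\eta/\epsilon)(2L+1/m)$. Take $\eta=\epsilon^2/(8L)$ and $\lambda=1/(2\eta)$, and let $L\to0$ and $m\to\infty$. Condition \eqref{eq:oldstep} holds for small $L$. The lower bound on $R^2$ is a positive constant, while the right side of \eqref{eq:old} tends to zero. \qed

\end{document}
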